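# D-MAX – A Star Number Characterization of Sample-Efficient Learning in Stochastic Games Built from Small Components

Claude

*Autonomous unpublished manuscript*

## Abstract

R-MAX learns a zero-sum stochastic game in a number of steps polynomial in the number of states. We determine which prior knowledge about a game's components makes the *logarithm* of that number sufficient.

Knowledge is a class of hypotheses, one of which is correct. A hypothesis confines the outcome distribution of each component to a convex set, within which the adversary chooses in secret. Games are finite, states are observed, and the way the components are connected is known. For components with polynomially many outcomes and agent actions, we prove that a class can be learned in every game built from it, in a number of steps polynomial in the description length of states and actions, the horizon and the inverse error, if and only if its star number is polynomial.

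It follows that: (1) One criterion covers stochastic models, non-deterministic models and unobserved simultaneous moves. (2) A class that is learnable in all repeated games against stationary adversaries is learnable in all stochastic games against all adversaries. (3) Neither KWIK learnability nor a small eluder dimension is necessary. (4) One algorithm, D-MAX, learns every learnable class. All bounds count interactions with the environment, not computation.

**Keywords:** Reinforcement Learning, Stochastic Games, Structured State Spaces, Star Number, Provably Efficient Learning

## 1. Introduction

R-MAX (Brafman and Tennenholtz, 2002) attains near-optimal average reward in an unknown stochastic game after polynomially many steps in the number of states. Its authors observed that this is of little help when a state is described by many variables, and they left the use of structure to future work. They also observed that an adversary can stand for those parts of an environment that one is unwilling to describe by probabilities. Together, these remarks raise a question. What must an agent know in advance to learn a partly stochastic, partly adversarial world in a number of steps polynomial in the number of state variables?

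Several sufficient conditions are known. In Markov decision processes, factored transitions suffice (Kearns and Koller, 1999), and so does any model class that is learnable in the "knows what it knows" (KWIK) sense (Li et al., 2011). Optimistic algorithms succeed when the eluder dimension is small (Russo and Van Roy, 2013), and this approach extends to games with observed actions (Huang et al., 2022; Jin et al., 2022). For unobserved actions there are algorithms polynomial in the number of states (Tian et al., 2021; Liu et al., 2026). The decision-estimation coefficient (Foster et al., 2021) and its adversarial versions (Appel and Kosoy, 2025; Chen and Rakhlin, 2025) give general upper and lower bounds. These are stated through a min-max problem over entire policies, with an additional estimation term in the upper bounds. They leave open which local structures keep these quantities small in games.

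We give a necessary and sufficient condition for games assembled in a known way from components with polynomially many outcomes and agent actions. The only obstacle is a large *star*: a set of hypotheses, each of which makes a promise that none of the others makes. A star is plainly an obstacle, since the agent must try the promises one at a time. Our main result is that there is no other. Long horizons, exponentially many states, concealed moves and an adversary who knows the truth add only polynomial factors.

The difficulty is as follows. An agent that is optimistic about every plausible hypothesis can be made to refute them one by one, even when there is no large star. It must therefore ignore hypotheses of small weight. But then it may ignore the true one, and the adversary can arrange that no observation reveals this. The agent cannot force a test.

D-MAX keeps the outline of R-MAX: it builds a fictitious game, follows an optimal $T$-step policy for it, and updates. The fictitious adversary may produce any outcome, but it pays the agent for contradicting hypotheses of large weight. In addition, a hypothesis *gains* weight when it dissents, that is, when it says that the fictitious game undervalues some entry, whether or not that entry is visited. The star number bounds the average dissent. Consequently, the true hypothesis cannot dissent for long.

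Several ingredients are borrowed.

- The star number is due to Hanneke and Yang (2015). Foster et al. (2020) gave a scale-sensitive version and showed that it bounds disagreement coefficients. Foster et al. (2021) used it in single-agent decision making. Lemma 7 is an argument of this kind.
- Charging for Hellinger distance comes from Foster et al. (2021). Letting set-valued hypotheses bet on outcomes comes from Appel and Kosoy (2025), whose work is the closest to ours.
- Tilting weights toward optimistic models goes back to Kumar and Becker (1982); see also Zhang (2022).
- Lemma 9 uses the disambiguation argument of Alon et al. (2021).

What is new is the characterization, and the use of dissent over all entries to obtain it against an adversary.

Section 2 defines the problem and Section 3 presents the algorithm. Section 4 proves the characterization and gives examples. Section 5 concludes.

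## 2. Preliminaries

### 2.1 Stochastic Games over a Class

Fix a set $X$ of *labels*, which name the components, a finite set $Y$ of *outcomes*, and an integer $q\ge1$. A *behavior* is a vector $c=(c_1,\dots,c_q)$ of distributions on $Y$. Let $C$ be the set of behaviors. A *hypothesis* $f$ assigns to each label $x$ a nonempty compact convex set $f(x)\subseteq C$. A *class* $F$ is a nonempty set of hypotheses.

**Definition 1** *A game over $F$ has $N$ states and $k$ visible actions for each player. Each entry $e=(s,a,b)$ has a label $x(e)$. For $i\in[q]$ and $y\in Y$, it has a reward $r(e,i,y)\in[0,1]$ and a distribution $P(\cdot\mid e,i,y)$ of the next state. Given a true hypothesis $f^*\in F$, a step at state $s$ has three parts:*

- ***Visible move:** the agent and the adversary simultaneously choose $a$ and $b$, which are announced. Let $e=(s,a,b)$.*
- ***Concealed move:** simultaneously, the agent chooses $i\in[q]$ and the adversary chooses $c\in f^*(x(e))$. The agent never sees $c$.*
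- ***Outcome:** $y\sim c_i$ is announced. The agent receives $r(e,i,y)$, and the next state is drawn from $P(\cdot\mid e,i,y)$.*

Many entries may share a label, and a hypothesis may tie labels together in any way. Three special cases are familiar.

- With $q=1$ and singleton sets, we get ordinary stochastic games with observed actions, as in R-MAX.
- With $q=1$ and general sets, we get non-deterministic, or robust, models (Iyengar, 2005).
- With $k=1$, labels equal to states, and $f(s)$ the convex hull of the behaviors induced by the adversary's actions, we get games with unobserved simultaneous moves.

### 2.2 Assumptions, Complexity and Optimality

The agent knows $F$, $x(\cdot)$, $r$ and $P$, and it observes the state. It does not know $f^*$. The adversary may know $f^*$, the agent's algorithm and the entire past, but not the agent's current random draws.

Fix a horizon $T$. For a function $V$ on states and a distribution $\pi$ on $[q]$, put

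$$\phi^V_e(\pi,c)=\sum_{i,y}\pi(i)c_i(y)\Big(\frac{r(e,i,y)}T+\sum_{s'}P(s'\mid e,i,y)V(s')\Big),$$

$$L_fV(e)=\max_\pi\min_{c\in f(x(e))}\phi^V_e(\pi,c).$$

Let $V^*_{T+1}=0$, and let $V^*_t(s)$ be the value of the matrix game $L_{f^*}V^*_{t+1}(s,\cdot,\cdot)$. Then $v_T(s)=V_1^*(s)$ is the best expected $T$-step average reward that an agent knowing $f^*$ can guarantee from $s$.

Put $v_T=\min_s v_T(s)$. A policy whose $\epsilon$-return mixing time is at most $T$ has long-run value at most $v_T+\epsilon$. Thus approaching $v_T$ meets the benchmark of R-MAX.

**Definition 2** *A sequence of classes $(F_\lambda)$ is* learnable *if there is a polynomial $p$ with the following property. For every $\lambda$, every game over $F_\lambda$, every $T$ and every $\epsilon\in(0,1)$, there are an agent strategy and a positive integer $n\le p(\lambda,\ln N,\ln k,T,1/\epsilon)$ such that the expected average reward in the first $n$ steps is at least $v_T-\epsilon$. This must hold for every $f^*\in F_\lambda$, initial state and adversary.*

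We identify a behavior $c$ with the distribution $c(i,y)=c_i(y)/q$ on $Z=[q]\times Y$, and write $E_c$ for its expectation. The Hellinger distance is given by $d^2(c,c')=\frac12\sum_z(\sqrt{c(z)}-\sqrt{c'(z)})^2$. It satisfies $d^2\le \mathrm{TV}\le\sqrt2\,d$, where TV is total variation. Also $d^2(c,c')=\frac1q\sum_i d^2(c_i,c_i')$. Hence, when $0\le V\le 1-1/T$,

$$|\phi_e^V(\pi,c)-\phi_e^V(\pi,c')|\le\sqrt{2q}\,d(c,c').\tag{1}$$

The distance to a set is the distance to its nearest point.

**Definition 3** *A $\Delta$-star of size $m$ consists of triples $(f_j,x_j,c^j)\in F\times X\times C$, $j\in[m]$, such that for every $j$,*

$$\delta_j:=d(c^j,f_j(x_j))\ge\Delta,\qquad \sum_{l\ne j}d^2(c^j,f_l(x_j))\le\delta_j^2/9 .$$

*The* star number *$\sigma_F(\Delta)$ is the supremum of the sizes of $\Delta$-stars.*

In words, $f_j$ rules out the behavior $c^j$ at $x_j$, while all the other hypotheses nearly allow it.

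Finally, a *$\rho$-net* for a game is a finite $G\subseteq F$ such that each $f\in F$ is $\rho$-close to some $f_0\in G$. Here *$\rho$-close* means that, at every label used by the game, each point of $f(x)$ is within $\rho$ of $f_0(x)$, and conversely. Such a net exists by compactness. If $F$ is finite, we may take $G=F$.

## 3. The D-MAX Algorithm

A *claim* of $f$ at $x$ is a function $g:Z\to[-\frac12,\frac12]$ with $E_cg\le0$ for all $c\in f(x)$. The claims form a compact convex set containing $0$. A hypothesis that makes the claim $g$ will have its weight divided by $1+g$.

**Input:** the game, the class $F$, the horizon $T$, and $\epsilon\in(0,1)$.

**Initialize:** Set

$$\tau=\frac{\epsilon}{11T},\qquad \sigma=\max\Big\{1,\min\big\{\sigma_F(\tau/\sqrt{2q}),\,Nk^2\big\}\Big\},$$

$$\gamma=\frac{600\,\sigma q\ln(1/\tau)}{\tau},\qquad \rho=\frac{\tau}{2\gamma}.$$

Let $\alpha=1$ if $q=1$, and $\alpha=\tau$ otherwise. Choose a $\rho$-net $G$. Let $w_1,\dots,w_T$ be uniform distributions on $G$, one for each position in a phase.

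**Repeat,** in phases of $T$ steps:

**Compute:** Set $V_{T+1}=0$. For $t=T,\dots,1$ and each entry $e$, compute

$$\tilde Q_t(e)=\max_{\pi,(g_f)}\ \min_{c\in C}\Big\{\phi_e^{V_{t+1}}(\pi,c)+\gamma\sum_{f\in G}w_t(f)\,E_c\frac{g_f}{1+g_f}\Big\},\tag{2}$$

where $g_f$ ranges over the claims of $f$ at $x(e)$. Store a maximizer. Put

$$Q_t(e)=\min\{\tilde Q_t(e),\,(T-t+1)/T\},$$

and let $V_t(s)$ be the value of the matrix game $Q_t(s,\cdot,\cdot)$. The *dissent* of $f\in G$ is

$$D_t(f)=\max_e\ \max\{0,\ L_fV_{t+1}(e)-Q_t(e)\}.$$

**Act:** At step $t$, in state $s$, draw the visible action from an optimal strategy for $Q_t(s,\cdot,\cdot)$. Once the entry $e$ is known, privately draw a bit $\kappa_t$ that equals $1$ with probability $\alpha$. If $\kappa_t=1$, choose $i$ uniformly. Otherwise draw $i$ from the $\pi$ stored for $t$ and $e$.

**Observe and update:** Using the claims stored for $t$ and $e$, multiply $w_t(f)$ by

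$$\frac{\exp(\alpha D_t(f)/\gamma)}{1+\kappa_t\,g_f(i,y)},$$

and normalize $w_t$.

The cap $(T-t+1)/T$ is the value of receiving the maximal reward for the rest of the phase. It plays the role of the fictitious state of R-MAX. Since zero claims are allowed, $0\le V_t\le(T-t+1)/T$ and $0\le D_t\le1$.

## 4. Optimality and Convergence

The goal of this section is the following characterization.

**Theorem 4** *Let $(F_\lambda)$ be a sequence of classes for which $q$ and $|Y|$ are bounded by a polynomial in $\lambda$. The following are equivalent:*

*(a) The sequence is learnable.*

*(b) Definition 2 holds for repeated games ($N=1$), with $T=1$, against stationary adversaries.*

*(c) $\sigma_{F_\lambda}(\Delta)$ is bounded by a polynomial in $\lambda$ and $1/\Delta$.*

*When they hold, D-MAX, with the net of Lemma 9, meets Definition 2.*

The main step is a bound that holds for every class, with no restriction on $q$ or $|Y|$.

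**Theorem 5** *Run D-MAX in a game over $F$. Let $s_j$ be the first state of phase $j$, and $R_j$ the average reward in that phase. For every $f^*\in F$, every adversary, and every positive integer $n\ge\gamma\ln|G|/(\alpha\tau)$,*

$$E\Big[\frac1n\sum_{j=1}^n\big(v_T(s_j)-R_j\big)\Big]\le\epsilon .$$

Apart from rounding up to a whole phase, the number of steps required is

$$O\Big(\frac{\sigma T^3}{\epsilon^2}\ln|G|\,\ln\frac1\tau\Big)\ \text{ if } q=1,\qquad O\Big(\frac{\sigma qT^4}{\epsilon^3}\ln|G|\,\ln\frac1\tau\Big)\ \text{ in general.}$$

The proof has three parts. Lemma 6 shows that the fictitious adversary pays for its distance from each hypothesis. Lemma 7 deduces that the average dissent is small. Lemma 8 shows that any loss of reward is accounted for by dissent of the true hypothesis or by a loss of total weight, both of which raise the share of the truth. Afterwards, Lemma 9 bounds $\ln|G|$ through the star number.

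We use the minimax theorem for continuous concave-convex functions on compact convex sets. The first lemma is a bounded form of the classical test between a point and a convex set (Le Cam, 1986).

**Lemma 6** *For all $f$, $x$ and $c\in C$, some claim $g$ of $f$ at $x$ satisfies $E_c\frac g{1+g}\ge d^2(c,f(x))/32$.*

**Proof** Let $K=f(x)$ and $\delta=d(c,K)$. For $p\in K$, consider $h=(\sqrt c-\sqrt p)/(\sqrt c+\sqrt p)$, with $0/0=0$. It satisfies

$$|h|\le1,\qquad E_ch-E_ph=2d^2(c,p),\qquad E_ch^2\le2d^2(c,p).$$

Hence $E_ch-E_ph-\frac12E_ch^2\ge\delta^2$. The left side is concave in $h$ and linear in $p$. By the minimax theorem, a single $h:Z\to[-1,1]$ satisfies this inequality for all $p\in K$.

Put $\mu=\max_{p\in K}E_ph$ and $A=E_ch-\mu$. Then $\delta^2+\frac12E_ch^2\le A\le2$. The function $g=(h-\mu)/16$ is a claim, and $E_cg=A/16$. Moreover,

$$E_cg^2\le\frac{E_ch^2+A^2}{256}\le\frac{A}{64}.$$

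Since $g/(1+g)\ge g-2g^2$, we obtain $E_c\frac g{1+g}\ge A/32\ge\delta^2/32$. ∎

**Lemma 7** *In every phase and for every $t$, $\sum_fw_t(f)D_t(f)\le2\tau$.*

**Proof** Write $w=w_t$ and $V=V_{t+1}$. The objective in (2) is concave in $(\pi,(g_f))$ and linear in $c$. By the minimax theorem and Lemma 6, each entry $e$ has a behavior $c^e$ such that

$$\tilde Q_t(e)\ge\max_\pi\phi^V_e(\pi,c^e)+\frac{\gamma}{32}I(e),\qquad I(e):=\sum_fw(f)\,d^2(c^e,f(x(e))).$$

Fix $u\in[\tau,1]$, and let $O=\{f\in G:D_t(f)>u\}$. For $f\in O$, choose an entry $e=e_f$ attaining the dissent, and put $\delta_f=d(c^e,f(x(e)))$. Since $L_fV(e)\le(T-t+1)/T$, the cap is inactive at $e$, so $Q_t(e)=\tilde Q_t(e)$. Applying (1) to the point of $f(x(e))$ nearest to $c^e$ gives

$$L_fV(e)\le\max_\pi\phi_e^V(\pi,c^e)+\sqrt{2q}\,\delta_f .$$

It follows that $\sqrt{2q}\,\delta_f>u+\gamma I(e_f)/32$. Using $(a+b)^2\ge4ab$ for the second inequality below, we get

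$$\delta_f>\frac{\tau}{\sqrt{2q}},\qquad I(e_f)<\frac{16q\,\delta_f^2}{u\gamma}.\tag{3}$$

Suppose that $w(O)\ge600\sigma q/(u\gamma)$. Draw $f_1,\dots,f_{2\sigma+1}$ independently from $w$ conditioned on $O$. Write $e_j=e_{f_j}$ and $\delta_j=\delta_{f_j}$. Call $j$ *good* if

$$\sum_{l\ne j}d^2\big(c^{e_j},f_l(x(e_j))\big)\le\delta_j^2/9.$$

Given $f_j$, this sum has expectation at most $2\sigma I(e_j)/w(O)$. By (3), that is less than $\delta_j^2/18$. By Markov's inequality, $j$ is good with probability at least $1/2$. So some draw has at least $\sigma+1$ good indices.

The good triples $(f_j,x(e_j),c^{e_j})$ form a $\tau/\sqrt{2q}$-star. Their entries are distinct, because $e_j=e_l$ would give both $\delta_l\le\delta_j/3$ and $\delta_j\le\delta_l/3$. Thus $\sigma+1$ is at most both $\sigma_F(\tau/\sqrt{2q})$ and $Nk^2$, contradicting the definition of $\sigma$.

Therefore $w(D_t>u)<600\sigma q/(u\gamma)$ for all $u\in[\tau,1]$. Integrating,

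$$\sum_fw(f)D_t(f)\le\tau+\frac{600\sigma q\ln(1/\tau)}{\gamma}=2\tau .\qquad∎$$

Next comes the counterpart of the implicit explore or exploit lemma of R-MAX. Let

$$B_t=\sum_fw_t(f)\frac{\kappa_tg_f(i,y)}{1+\kappa_tg_f(i,y)}$$

be the fraction of weight lost through the claims at step $t$. It is computed before the update, and it may be negative. Fix $f_0\in G$ that is $\rho$-close to $f^*$.

**Lemma 8** *Consider a phase that starts at $s$ and has average reward $R$. Conditionally on the history before the phase,*

$$v_T(s)-ER\le\sum_{t=1}^TE\Big[D_t(f_0)+\frac\gamma\alpha B_t\Big]+T\big(\sqrt{2q}\,\rho+\tau\big).$$

**Proof** We first compare $v_T$ with $V_1$. By (1) and the definition of dissent, every entry satisfies

$$L_{f^*}V_{t+1}(e)\le L_{f_0}V_{t+1}(e)+\sqrt{2q}\,\rho\le Q_t(e)+D_t(f_0)+\sqrt{2q}\,\rho.$$

The operator $L_{f^*}$ and the value of a matrix game are monotone, and both commute with adding a constant. Backward induction gives

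$$v_T(s)\le V_1(s)+\sum_tD_t(f_0)+T\sqrt{2q}\,\rho.\tag{4}$$

We now compare $V_1$ with the real play. Let $S_t$, $e_t$ and $r_t$ be the state, entry and reward at step $t$. The agent's visible move guarantees $E\,Q_t(e_t)\ge E\,V_t(S_t)$.

Condition on the past, on $e_t$, and on the adversary's behavior $c$. The bit $\kappa_t$ is independent of these. Let $\pi$ and $(g_f)$ be the stored maximizer. The uniform choice of $i$ costs nothing if $q=1$, and it costs at most $\alpha=\tau$ otherwise. So the conditional expectations satisfy

$$E\big[r_t/T+V_{t+1}(S_{t+1})\big]\ge\phi^{V_{t+1}}_{e_t}(\pi,c)-\tau,\qquad EB_t=\alpha\sum_fw_t(f)E_c\frac{g_f}{1+g_f}.$$

The minimum in (2) ranges over all behaviors, including $c$. Hence

$$E\Big[\frac{r_t}T+V_{t+1}(S_{t+1})+\frac\gamma\alpha B_t\Big]\ge Q_t(e_t)-\tau .$$

Removing the conditioning and summing over $t$ yields $ER\ge V_1(s)-\frac\gamma\alpha\sum_tEB_t-T\tau$. Together with (4), this proves the lemma. ∎

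**Proof of Theorem 5** Put $\eta=\alpha/\gamma\le1$, and fix a position $t$. The distribution $w_t$ is updated once in each phase. We have $e^u\le1+2u$ on $[0,1]$ and $1/(1+\kappa_tg_f)\le2$. By Lemma 7, the normalizing constant of an update is therefore at most

$$1-B_t+4\eta\sum_fw_t(f)D_t(f)\le\exp(-B_t+8\eta\tau).$$

The weight of $f_0$ starts at $1/|G|$ and never exceeds $1$. Taking logarithms, with sums running over the $n$ phases,

$$\sum\big(\eta D_t(f_0)+B_t\big)\le\ln|G|+8\eta\tau n+\sum\ln\big(1+\kappa_tg_{f_0}(i,y)\big).\tag{5}$$

The adversary's behavior $c$ is within $\rho$ of $f_0(x)$, and the values of a claim lie in an interval of length one. So $E_cg_{f_0}\le\sqrt2\rho$. Since $\ln(1+u)\le u$, each term in the last sum of (5) has expectation at most $\alpha\sqrt2\rho$.

Take expectations in (5), divide by $\eta n$, and sum over $t$. By Lemma 8, the quantity in the theorem is at most

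$$T\Big(\frac{\gamma\ln|G|}{\alpha n}+8\tau+\sqrt2\,\gamma\rho+\sqrt{2q}\,\rho+\tau\Big).$$

The first term in parentheses is at most $\tau$. Since $\sqrt{2q}\le\gamma/2$, the two terms containing $\rho$ total at most $2\gamma\rho=\tau$. The bound is thus at most $11T\tau=\epsilon$. ∎

A guarantee with high probability follows. Restart D-MAX after every $n$ phases. Each block has conditional expected average reward at least $v_T-\epsilon$. By the Azuma–Hoeffding inequality, after $\lceil\ln(1/\delta)/(2\epsilon^2)\rceil$ blocks the actual average reward is at least $v_T-2\epsilon$ with probability at least $1-\delta$.

It remains to show that the size of the net needs no separate assumption.

**Lemma 9** *Let $0<\rho<1$, and suppose $\sigma'=\max\{1,\sigma_F(\rho/2)\}$ is finite. Every game over $F$ has a $\rho$-net with*

$$\ln|G|=O\Big(\sigma'\big(\ln(Nk)+q|Y|\ln(2\sigma'/\rho)\big)^2\Big).$$

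**Proof** Put $\beta=\rho/(6\sqrt{\sigma'})$. The map $c\mapsto\sqrt{c/2}$ embeds $C$ isometrically in the unit ball of $\mathbb R^Z$. So there is a set $C_0\subseteq C$ of at most $(3/\beta)^{q|Y|}$ behaviors that comes within $\beta$ of every behavior. Let $U$ be the set of pairs $(x,c)$ with $x$ used by the game and $c\in C_0$. Then $M=|U|\le Nk^2|C_0|$.

Associate with each $f\in F$ a partial function on $U$. Its value at $(x,c)$ is $1$ if $d(c,f(x))\le\beta$, is $0$ if $d(c,f(x))\ge\rho/2$, and is undefined otherwise. A family of partial functions *shatters* a set if it realizes every $0/1$ pattern on that set.

No set of $\sigma'+1$ pairs is shattered. Otherwise, choose $f_j$ with value $0$ at the $j$-th pair and $1$ at the others. Since $\sigma'\beta^2=(\rho/2)^2/9$, this gives a $\rho/2$-star of size $\sigma'+1$.

For a family $H$ of these partial functions, let $\mathrm{sh}(H)$ count the sets that it shatters. If $H$ is nonempty, then $1\le\mathrm{sh}(H)\le(M+1)^{\sigma'}$. Let $H_0$ and $H_1$ consist of the members with value $0$ and $1$ at a given pair. Then

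$$\mathrm{sh}(H_0)+\mathrm{sh}(H_1)\le\mathrm{sh}(H).$$

Indeed, a set shattered by either subfamily omits that pair, and a set shattered by both is still shattered by $H$ when the pair is added.

Encode $f$ by scanning $U$ in a fixed order, starting with the whole family $H$. At each pair, guess the value $b$ with the larger $\mathrm{sh}(H_b)$, breaking ties by a fixed rule. If $f$ has the opposite value there, record the pair and replace $H$ by $H_{1-b}$. The function of $f$ always stays in $H$, and each record at least halves $\mathrm{sh}(H)$. Thus there are at most $\sigma'\log_2(M+1)$ records.

The records determine a total $0/1$ function, namely the guesses reversed at the recorded pairs. It agrees with the partial function of $f$ wherever that is defined. Let $G$ contain one hypothesis for each set of records that occurs. Then

$$\ln|G|\le\sigma'\log_2(M+1)\ln(M+1).$$

Suppose $f$ and $f'$ have the same records, and let $p\in f(x)$. Choose $c\in C_0$ within $\beta$ of $p$. Then $f$ has value $1$ at $(x,c)$, so $f'$ does not have value $0$ there. Hence $d(p,f'(x))\le\beta+\rho/2\le\rho$. By symmetry, $G$ is a $\rho$-net. ∎

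### 4.1 Repeated Games

A large star prevents fast learning even when there is only one state.

**Theorem 10** *If $F$ has a $\Delta$-star of size $m$, there is a game over $F$ with $N=1$ and $k=m$ that has the following property. For every agent strategy and every positive integer $n\le m\Delta^4/(300q)$, there are $f^*\in F$ and a stationary adversary under which the expected $n$-step average reward is less than $v_1-\Delta^2/4$.*

We need a standard type of inequality for Hellinger distances (Jacod and Shiryaev, 2003), and include its proof.

**Lemma 11** *Let $P$ and $Q$ be laws of a finite sequence of finitely valued observations. Let $h_t$ be the squared Hellinger distance between their conditional laws at step $t$, and let $H=E_Q\sum_th_t$. Then $\mathrm{TV}(P,Q)\le4\sqrt H$.*

**Proof** Let $\Lambda_t$ be the square root of the likelihood ratio of $P$ to $Q$ after $t$ steps. Then $E_Q[\Lambda_t\mid\text{past}]=\Lambda_{t-1}(1-h_t)$. Stop at the first time $\theta$ with $\Lambda_\theta\ge2$, or at the end of the sequence. The laws $P'$ and $Q'$ of the stopped sequence satisfy

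$$d^2(P',Q')=1-E_Q\Lambda_\theta=E_Q\sum_{t\le\theta}\Lambda_{t-1}h_t\le2H.$$

Also $Q(\Lambda_\theta\ge2)\le E_Q(\Lambda_\theta-1)^2\le2d^2(P',Q')\le4H$. When $\Lambda_\theta<2$, the stopped sequence is the whole sequence. So $\mathrm{TV}(P,Q)\le\mathrm{TV}(P',Q')+4H\le2\sqrt H+4H$. This proves the claim when $H\le1/4$, and otherwise the claim is trivial. ∎

**Proof of Theorem 10** Let $(f_j,x_j,c^j)$ be the star. Every $p\in f_j(x_j)$ has $\mathrm{TV}(p,c^j)\ge\Delta^2$. By the minimax theorem, there is a function $u_j:Z\to[0,1]$ with $E_pu_j-E_{c^j}u_j\ge\Delta^2$ for all such $p$.

In our game the adversary's visible action has no effect. The agent's action $j$ has label $x_j$ and reward

$$r(j,i,y)=\frac12+\frac12\Big(u_j(i,y)-\sum_{y'}c^j_i(y')u_j(i,y')\Big)\in[0,1].$$

If $f^*=f_l$, then playing $l$ and a uniform $i$ guarantees $\frac12+\frac{\Delta^2}2$. So $v_1\ge\frac12+\frac{\Delta^2}2$.

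Fix the adversary's visible action and the agent's strategy. Let $Q$ be the law of the first $n$ steps when action $j$ is always answered by $c^j$. This is only a reference process, and it need not agree with any hypothesis. Under $Q$, the expected average reward is exactly $\frac12$.

Let $P_l$ be the law when action $j$ is answered by the point of $f_l(x_j)$ nearest to $c^j$. This is a legal stationary adversary for $f^*=f_l$.

Given the agent's choice $(j,i)$, the squared distance between the two outcome laws is at most $q\,d^2(c^j,f_l(x_j))$. By Definition 3, the sum of these bounds over $l$ is at most $10q/9$. Hence, for some $l$, the quantity $H$ of Lemma 11 is at most

$$\frac{10qn}{9m}\le\frac{\Delta^4}{270}.$$

For this $l$ we have $\mathrm{TV}(P_l,Q)<\Delta^2/4$. The expected average reward under $P_l$ is therefore less than $\frac12+\frac{\Delta^2}4$. ∎

**Proof of Theorem 4** Assume (c). Then $\sigma$, $\gamma$, $1/\rho$ and $\sigma'$ are polynomially bounded in $\lambda$, $T$ and $1/\epsilon$. By Lemma 9, $\ln|G|$ is polynomially bounded in these and $\ln(Nk)$. Since $v_T(s_j)\ge v_T$, Theorem 5 gives (a). Clearly (a) implies (b).

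Assume (b), with polynomial $p$, and consider a $\Delta$-star of size $m$. Theorem 10 gives

$$m<300\,q\,\Delta^{-4}\,p(\lambda,0,\ln m,1,4/\Delta^2).$$

Any fixed power of $\ln m$ is $O(\sqrt m)$. So $m$ is bounded by a polynomial in $\lambda$ and $1/\Delta$, which is (c). ∎

### 4.2 Examples

In these examples $q=1$ and $Y=\{0,1\}$. A component is a coin, and $f(x)$ is an interval of possible biases.

**Monotone responses.** The labels are pairs $(u,\ell)\in[m]\times[L]$. For each $u$, both endpoints of $f(u,\ell)$ are nondecreasing in $\ell$, and they are otherwise arbitrary. For instance, $\ell$ may be a load, and the failure probability may be chosen adversarially between two unknown curves. We claim that $\sigma_F(\Delta)\le6m/\Delta$ for $\Delta\le1$, whatever the value of $L$.

Write a bias as $\sin^2\theta$ with $\theta\in[0,\pi/2]$. The distance $d$ increases with $|\theta-\theta'|$ and is at most $|\theta-\theta'|/\sqrt2$. Consider the members of a star that share $u$ and have $c^j$ below $f_j(x_j)$. Let $\theta_j$ be the lower endpoint of $f_j(x_j)$.

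If $l\ne j$, then $f_l(x_j)$ contains a point within $\delta_j/3$ of $c^j$. That point lies below $\theta_j$, at distance at least $2\Delta/3$ from it. If also $\ell_l\le\ell_j$, monotonicity gives $\theta_j-\theta_l\ge2\sqrt2\Delta/3$. So there are at most $3/\Delta$ such members. The members with $c^j$ above the interval are handled symmetrically, which proves the claim.

Every game built from these components is thus learnable in a number of steps polynomial in $m$, $\ln(Nk)$, $T$ and $1/\epsilon$. Yet the class contains the thresholds on $[L]$, whose eluder dimension is $L$ (Li et al., 2022) and whose KWIK bound is of order $L$. Here $L$ can be exponential in the number of state variables.

**Factored games.** For $L=1$, the same argument allows only one member on each side of each label. So any class on $m$ labels has star number at most $2m$. A factored game with binary variables, known dependencies and $m$ table rows is a game over such a class, once its variables are drawn one per step. Each row may be an unknown interval rather than a single probability.

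**Concealment can destroy structure.** Take $m$ coins, with $m$ even, each fixed at $0$ or $1$. The agent selects a set $A$ of $m/2$ coins, and the adversary picks one coin from $A$. If that pick is visible, we are in the previous example.

If the pick is concealed, the label is $A$, and $f(A)$ is the convex hull of the values of its coins. Let $f_A$ have ones exactly on $A$. The triples $(f_A,A,0)$ form a $1$-star of size $\binom m{m/2}$. Thus the assumption in R-MAX that the adversary's actions are observed, which can be dropped for explicit games, can make an exponential difference in structured ones.

## 5. Conclusion

We have characterized the classes of small components that can be learned in every finite stochastic game built from them, in a number of steps polynomial in the description length of states and actions, the horizon and the inverse error. They are exactly the classes with polynomial star number. For each of them it suffices to plan in a fictitious game, as R-MAX does. The change is that optimism is required only on average over time, and a hypothesis that has been denied it gains weight.

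The result has limits. It counts steps. A direct implementation enumerates the states and the net, and we make no claim that the computation is polynomial in $\ln N$. The characterization concerns all games over a class, so a particular game over a class with large stars may still be easy. For components with exponentially many outcomes, Theorems 5 and 10 remain valid, but Lemma 9 no longer closes the gap between them. We also do not claim that the powers of $T$, $1/\epsilon$ and the star number in our bounds are optimal.

Two questions seem most important. The first is to find the right criterion for large outcome sets. The second is to identify the classes for which the weights and dissents can be maintained efficiently, given a planner.
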